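# Benign Interpolators are Exponentially Rare for Every Feature Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-parameterized classifiers can fit noisy labels exactly and still predict almost as well as the Bayes rule. One proposed explanation of good generalization is volume: if most interpolating models are good, it hardly matters which one training returns. We prove that for linear, random feature and kernel classifiers, volume can never explain benign overfitting. Take any feature map and any distribution with Bayes risk at least $\eta$. With high probability over $n$ samples, all but an $e^{-cn}$ fraction of the interpolators disagree with the Bayes rule on at least a $c$ fraction of inputs, where $c>0$ depends only on $\eta$. Nothing is assumed about dimension, spectrum or margin. The same method gives a necessary and sufficient condition for classifiers with vanishing test error to be abundant: a Gaussian vector must lie within distance $o(\sqrt n)$ of the version space. Both results rest on a new geometric theorem on the volume that a polyhedral cone gains when random facets are deleted.

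## 1 Introduction

A model with many more parameters than samples can fit its training set in many ways, and some of these fits generalize remarkably well. Even with noisy labels, the maximum margin classifier can approach the Bayes risk [CL21]. Minimum norm interpolation is inconsistent for the Laplace kernel in fixed dimension [RZ19], but a suitably spiked kernel repairs this [HHLS23]. Such results concern one particular interpolator. They leave open whether its success is special, or is shared by most models that fit the data.

Theisen, Klusowski and Mahoney [TKM21] proposed to study the whole distribution of test errors over the set of interpolators, in the tradition of statistical mechanics [EV01]. Their experiments with linear and random feature models found that almost all interpolators are good, although very bad ones exist. The idea that this abundance explains generalization is now called the *volume hypothesis* [CNM+23], and it is still being tested [PKB26]. Several theorems support it by bounding the error of a random interpolating network from above [BHN+24, HHV+24, MW26].

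Much less is known in the other direction. The closest work to ours is by Chen and El Alaoui [CE26]. For a Gaussian mixture and for a logistic model with Gaussian features, with dimension proportional to sample size, they prove a large deviation principle for the error of a random interpolator. They conclude that the best interpolators are exponentially rare in those models. Calculations in solvable models, however, cannot exclude that some better representation of the data makes benign interpolators typical, as the spiked kernel does for the minimum norm solution.

In this paper we show that no such representation exists. Our findings hold for every feature map:

1. **Benign interpolators are rare.** With noisy labels, classifiers close to the Bayes rule fill an exponentially small part of the version space.
2. **Implicit bias is necessary.** An algorithm that overfits benignly must depart from uniform sampling by $\Omega(n)$ in relative entropy.
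3. **One number decides abundance.** Most interpolators have vanishing test error if and only if the mean squared distance from a Gaussian vector to the version space is $o(n)$.

Section 2 fixes notation. Section 3 treats noisy labels, and Section 4 gives the characterization. Section 5 states the two geometric results behind them, and Section 6 discusses what remains open. All proofs are in the appendix.

## 2 The Version Space and its Geometry

### 2.1 Notation and Setup

Let $S_n=\{(x_i,y_i)\}_{i\le n}$ be an i.i.d. sample, with inputs in an arbitrary measurable space and labels in $\{-1,1\}$. Fix a measurable feature map $\phi$ with values in $\mathbb R^N\setminus\{0\}$, and put $f_w(x)=\operatorname{sign}\langle w,\phi(x)\rangle$. The test error is $\mathcal E(w)=\Pr_{x,y}(f_w(x)\ne y)$, and $\mathcal E^*$ is the Bayes risk. The version space is the cone
$$\mathsf{VS}(S_n)=\{w: y_i\langle w,\phi(x_i)\rangle\ge0\text{ for all }i\le n\}.$$

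Let $\gamma$ be the standard Gaussian measure and let $\nu_n=\gamma(\,\cdot\mid\mathsf{VS}(S_n))$. Since $f_w$ depends only on the direction of $w$, this is the uniform distribution on interpolators used in [TKM21]. If the version space has measure zero, we set $\nu_n=0$. As in that paper, the distribution of test errors is
$$R_n(\varepsilon)=\nu_n\{w:\mathcal E(w)\le\varepsilon\}.$$

We allow $N=\infty$, with $\phi(x)\in\ell^2$ and $w$ a sequence of independent standard Gaussians. This covers centered Gaussian processes with separable feature space, including the Gaussian limits of infinitely wide networks. Any question about finitely many inputs reduces to the finite-dimensional span of their features.

The normal distribution function is $\Phi$, and $x_-=\max(-x,0)$. The letter $C$ denotes universal constants that may change from line to line.

### 2.2 Two Measures of Difficulty

Let $K$ be a polyhedral cone in a finite-dimensional space, and let $g\sim\gamma$. Define
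$$\Delta(K)=\mathbb E\operatorname{dist}(g,K)^2,\qquad m(K)=\mathbb E[g\mid g\in K],$$
the latter when $\gamma(K)>0$. The first quantity is the statistical dimension of the polar cone [ALMT14]. Neither $\Delta(K)$ nor $|m(K)|$ changes when unconstrained coordinates are added.

We write $\Delta(S_n)=\Delta(\mathsf{VS}(S_n))$. This number lies between $0$ and $\min(n,N)$, and measures how far a random initialization must move to fit the data. It can be estimated from the training set by solving convex quadratic programs.

## 3 Noisy Labels

Our main result says that typical interpolators cannot approach any fixed classifier that makes errors.

**Theorem 1.** *Let $\eta\in(0,1]$ and $c=\exp(-C\eta^{-60})$. There is $n_0(\eta)$ such that the following holds for all $n\ge n_0$, every distribution, every feature map, and every classifier $f^*$ with $\Pr(f^*(x)\neq y)\ge\eta$. With probability at least $1-e^{-cn}$ over $S_n$,*
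$$\nu_n\Big\{w:\ \Pr_x\big(f_w(x)\ne f^*(x)\big)\le c\Big\}\le e^{-cn}.$$

The feature map may depend on $n$ and may be designed with full knowledge of the distribution. Taking $f^*$ to be the Bayes rule gives the following.

**Corollary 1.** *Suppose that $\mathcal E^*>0$ and that $\Pr(y=1\mid x)\neq\frac12$ almost surely. There are $c>0$ and $n_0$, depending only on the distribution, such that for all $n\ge n_0$ and every feature map, with probability at least $1-e^{-cn}$,*
$$R_n(\mathcal E^*+c)\le e^{-cn}.$$
*On this event, if $\nu_n\ne0$, every probability measure $P$ on weights with $P(\mathcal E\le\mathcal E^*+c)\ge\frac12$ satisfies*
$$\mathrm{KL}(P\,\|\,\nu_n)\ge cn/2-\log2 .$$
*If the labels are those of a deterministic rule flipped independently at rate $\eta\in(0,\frac12)$, then $c$ and $n_0$ depend only on $\eta$.*

By a union bound, the conclusion survives if the feature map is selected from $e^{cn/2}$ candidates after seeing the data.

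Theorem 1 also controls the opposite end of the distribution. Regard $(x,y)$ as the input and take $f^*=-y$. Then interpolators with test error close to $1$, which [TKM21] constructed for image data, are exponentially rare for every distribution.

**Example.** The theorem depends on the prior being centered. Let $x$ be uniform on $n^3$ points, and let $y$ be $f^*(x)$ flipped at rate $\eta$. Take $\phi(x)=e_x$, and give $w_x$ the prior $\mathcal N(af^*(x),1)$. Conditioning leaves the weights of unseen inputs untouched. A typical interpolator then disagrees with $f^*$ with probability $\Phi(-a)+o(1)$, which is as small as we like.

One might imitate this with a centered prior and the features $af^*(x)e_0+e_x$, a noisy version of the equicorrelated model of [TKM21]. But if $k$ labels are flipped, the disagreement $u=\Phi(-aw_0)$ has likelihood $u^k(1-u)^{n-k}$. It therefore concentrates at $\eta$, however large the fixed constant $a$ is. The flipped labels shrink the weight of the informative feature.

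More elaborate features can resist this shrinkage, and the constant in Theorem 1 must indeed be exponentially small in a power of $1/\eta$.

**Proposition 1.** *For every sufficiently small $\eta$ and all large $n$, there are a distribution with Bayes risk $\eta$ and a feature map with the following property. With probability $1-o(1)$, the version space has positive measure, and the mean disagreement under $\nu_n$ with the Bayes rule is at most $3\exp(-1/(80\sqrt\eta))$.*

## 4 Characterizing When Good Classifiers are Abundant

We next ask when almost all interpolators have test error near zero.

**Theorem 2.** *The following hold for every distribution and every feature map.*

*(a) Let $\beta\in(0,1]$, $c=\exp(-C\beta^{-6})$ and $n\ge n_0(\beta)$. With probability at least $1-e^{-cn}$,*
$$\Delta(S_n)>\beta n\quad\Longrightarrow\quad R_n(c)\le e^{-cn}.$$

*(b) If $\gamma(\mathsf{VS}(S_n))>0$ almost surely, then*
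$$\mathbb E\int\mathcal E\,d\nu_n\le\frac{16\,\mathbb E\Delta(S_n)}{n}.$$

*Consequently, along any sequence of problems as in (b) with $n\to\infty$, we have $R_n(\varepsilon)\to1$ in probability for every $\varepsilon>0$ if and only if $\Delta(S_n)/n\to0$ in probability.*

Part (a) is the substantial half. It is a lower bound for each individual problem, whereas a minimax bound concerns only the hardest problem in a class.

The criterion is often easy to check. Let $z_i$ be the unit vector in the direction of $y_i\phi(x_i)$, and let $G$ be the Gram matrix of the $z_i$. For $w\in\mathsf{VS}(S_n)$ we have $\sum_i\langle g,z_i\rangle_-^2\le\|G\|\,|g-w|^2$. Also, if some unit vector has margin $\varrho$ on every $z_i$, then moving $g$ along it by $\max_i\langle g,z_i\rangle_-/\varrho$ fits the data. Hence
$$\frac{n}{2\|G\|}\le\Delta(S_n)\le\frac{2+2\log n}{\varrho^2}.$$
In particular, abundance requires the top eigenvalue of $G$ to diverge. For data with common correlation $\rho$, this eigenvalue is $1+(n-1)\rho$, in agreement with the condition $n\rho\to\infty$ in [TKM21].

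## 5 Two Results on Polyhedral Cones

A measure with density proportional to $\gamma$ on $K$ pushes against each facet. We will see that $|m(K)|^2$ is a sum of *forces*, one for each constraint and each between $0$ and $1$. Our first result says that cutting a few points off from a large population almost always takes more force than those points can supply.

**Lemma 1.** *Let $v_1,\dots,v_p$ be linearly independent. For $A\subseteq[p]$, let*
$$K_A=\{w:\langle w,v_i\rangle\le0\text{ for }i\in A,\ \ \langle w,v_i\rangle\ge0\text{ for }i\notin A\}.$$
*For $1\le k\le p$, at most $e^{21k}(p/k)^{0.9k}$ sets $A$ of size $k$ satisfy $|m(K_A)|^2\le 3k/2$.*

There are at least $(p/k)^k$ sets of size $k$, so these sets are exceptional when $p/k$ is large. The second result says that constraints carrying substantial force cannot be replaced by a random subsample of them.

**Theorem 3.** *Let $\beta\in(0,1]$ and $c=\exp(-C\beta^{-6})$. Let $K=\{w:\langle w,z_j\rangle\ge0,\ j\in J\}$, where $|J|\le p$ and the $z_j$ are linearly independent. Suppose that $A\subseteq J$ and*
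$$|m(K)|^2\ge|A|+\beta p.$$
*Delete the constraints outside $A$ independently, each with probability at least $\frac12$, and let $\widetilde K$ be the cone defined by those that survive. With probability at least $1-e^{-cp}$,*
$$\gamma(\widetilde K)\ge e^{cp}\,\gamma(K).$$

The bound is uniform over all angles between facets, which is what lets us treat arbitrary features.

To obtain Theorem 1, we regard the training set as a random subset of a larger population, and let $A$ be the training points on which $f^*$ errs. An interpolator close to $f^*$ lies in $K_A$ once a few points are discarded. Lemma 1 shows that the constraints outside $A$ carry force of order $n$. Theorem 3 then shows that the version space, which enforces only a sample of them, is exponentially larger than $K_A$.

## 6 Discussion and Conclusion

For fixed features, these results mark the reach of the volume hypothesis. Volume explains vanishing test error exactly when a random initialization is close to fitting the data. It never explains convergence to the Bayes rule under label noise, so the choice of algorithm matters whenever that occurs. Three questions remain.

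**Learned features.** We cover infinite-width Gaussian limits, and last layers placed on features trained with independent data. We do not cover finite networks in which all layers are conditioned on the sample, since their version spaces are not convex.

**The size of the gap.** Theorem 1 and Proposition 1 leave the correct power of $1/\eta$ between $1/2$ and $60$. The example in Proposition 1 confines the noise to a small region. For noise of constant rate, a polynomial lower bound may hold.

**The critical value.** We bound the typical error without proving that it concentrates, as conjectured in [TKM21]. Under the assumptions of Corollary 1, any critical value must exceed the Bayes risk by an amount that no choice of features can remove.

## References

[ALMT14] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.

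[BHN+24] G. Buzaglo et al. How uniform random weights induce non-uniform bias: typical interpolating neural networks generalize with narrow teachers. *ICML*, 2024.

[Caf00] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

[CE26] A. Y. Chen, A. El Alaoui. How abundant are good interpolators? arXiv:2606.06469, 2026.

[CL21] N. Chatterji, P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 2021.

[CNM+23] P. Chiang et al. Loss landscapes are all you need. *ICLR*, 2023.

[Cor02] D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.*, 2002.

[CS89] K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.

[EM22] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory*, 2022.

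[EV01] A. Engel, C. Van den Broeck. *Statistical Mechanics of Learning*. Cambridge University Press, 2001.

[HHLS23] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

[HHV+24] I. Harel et al. Provable tempered overfitting of minimal nets and typical nets. *NeurIPS*, 2024.

[KS16] A. Kim, R. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 2016.

[LV07] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[McC97] R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.

[MT14] M. McCoy, J. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.*, 2014.

[MW26] S. Madhow, Y.-X. Wang. "Deep lifts": neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009, 2026.

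[PKB26] A. Pakman, L. Kreimer, Y. Berchenko. Revisiting the volume hypothesis. arXiv:2606.31282, 2026.

[Pré73] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

[RZ19] A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

[Sei95] R. Seidel. The upper bound theorem for polytopes: an easy proof of its asymptotic version. *Comput. Geom.*, 1995.

[TKM21] R. Theisen, J. Klusowski, M. Mahoney. Good classifiers are abundant in the interpolating regime. *AISTATS*, 2021. arXiv:2006.12625.

## A Technical Results

### A.1 Standard facts

Write $\nu_K=\gamma(\,\cdot\mid K)$. We use the following known results.

**(F1)** Marginals of log-concave functions are log-concave [Pré73].

**(F2)** A log-concave density on $\mathbb R$ with variance $1$ is at most $1$. A log-concave density on $\mathbb R$ or $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-|x|/C}$ [LV07, KS16].

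**(F3)** If $K$ is convex and $\gamma(K)>0$, there is a $1$-Lipschitz gradient $T$ of a convex function with $T(g)\sim\nu_K$ [Caf00, Cor02]. Thus $0\prec\nabla T\preceq\mathrm{Id}$ almost everywhere. By the Gaussian Poincaré inequality, $\operatorname{Cov}(\nu_K)\preceq\mathrm{Id}$.

**(F4)** If $F$ is a Lipschitz gradient of a convex function on $\mathbb R^N$ with $\det\nabla F>0$ almost everywhere, then by change of variables [McC97],
$$\mathrm{KL}(\operatorname{law}F(g)\,\|\,\gamma)=\tfrac12(\mathbb E|F(g)|^2-N)-\mathbb E\log\det\nabla F(g).$$

**(F5)** For probability measures $P,P'$, we have $\log\int e^F dP'\ge\int F\,dP-\mathrm{KL}(P\|P')$ (the Gibbs variational principle).

### A.2 Forces and transport

Let $K=\{w:\langle w,z_j\rangle\ge0,\ j\in J\}$ with linearly independent $z_j$. The function
$$Z(h)=\gamma\{w:\langle w,z_j\rangle\ge h_j,\ j\in J\}$$
is smooth, positive and, by (F1), log-concave. Put
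$$\lambda_j=-\partial_j\log Z(0),\qquad\mu_j=\langle m(K),z_j\rangle,\qquad b_j=\lambda_j\mu_j .$$
Thus $\lambda_j$ is the density of $\langle w,z_j\rangle$ at $0^+$ under $\nu_K$. We call $b_j$ the force of constraint $j$. It does not change when $z_j$ is rescaled.

**Lemma 2.** *(a) $Z(h)\le Z(0)\exp(-\sum_j\lambda_jh_j)$ for all $h\in\mathbb R^J$.*

*(b) $m(K)=\sum_j\lambda_jz_j$, so $|m(K)|^2=\sum_jb_j$.*

*(c) $q_j/2\le b_j\le1$, where $q_j$ is the probability under $\gamma$ that constraint $j$ fails, given that all the others hold.*

*Proof.* Part (a) is the tangent plane inequality for $\log Z$. For (b), differentiate $\gamma(K+v)=Z((\langle v,z_j\rangle)_j)$ at $v=0$.

By (a), $\nu_K(\langle w,z_j\rangle\ge x)\le e^{-\lambda_jx}$ for $x\ge0$. Integrating gives $b_j\le1$.

Let $F$ be the distribution function of $\langle w,z_j\rangle$ given the other constraints, and let $q=q_j=F(0)$. Then $F'(0)=(1-q)\lambda_j$, and log-concavity gives $F(x)\le qe^{F'(0)x/q}$. Hence
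$$(1-q)\mu_j=\int_0^\infty(1-F)\ge\frac{q}{F'(0)}\Big(\log\frac1q-(1-q)\Big)\ge\frac{q(1-q)}{2\lambda_j}.\qquad\square$$

**Lemma 3.** *Let $K\subseteq\mathbb R^N$ be a polyhedral cone with $\gamma(K)>0$, and write $m=m(K)$ and $\Delta=\Delta(K)$. Then $\Delta/2\le|m|^2\le4\Delta$. Moreover, for $\theta\in(0,1)$,*
$$\mathbb E\exp\Big(-\frac{\operatorname{dist}(g,K)^2}{2\theta^2}\Big)\ge(\theta/e)^{|m|^2}.\tag{1}$$

*Proof.* Let $T=T(g)$ be as in (F3). Because $K$ is a cone, $\mathbb E|T|^2=N$. The Gaussian Poincaré inequality gives
$$N-|m|^2\le\mathbb E\operatorname{tr}\big((\nabla T)^2\big)\le\mathbb E\operatorname{tr}\nabla T .$$
Gaussian integration by parts then gives
$$\mathbb E|T-g|^2=2\,\mathbb E\operatorname{tr}(\mathrm{Id}-\nabla T)\le2|m|^2.\tag{2}$$
In particular, $\Delta\le2|m|^2$.

Let $T_\theta=(1-\theta)T+\theta g$. By convexity, $\mathbb E|T_\theta|^2\le N$. Also $\log(\theta+(1-\theta)x)\ge(1-x)\log\theta$ on $[0,1]$. By (F4) and (2), the law of $T_\theta$ has relative entropy at most $|m|^2\log(1/\theta)$ with respect to $\gamma$. Since $\operatorname{dist}(T_\theta,K)\le\theta|T-g|$, (F5) and (2) give (1).

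Finally, let $\Pi=\Pi(g)$ be the projection of $g$ onto $K$. It is the gradient of a convex function, $\nabla\Pi$ is almost everywhere an orthogonal projection, and
$$\mathbb E\operatorname{tr}\nabla\Pi=\mathbb E\langle g,\Pi\rangle=\mathbb E|\Pi|^2=N-\Delta .$$
For $s>0$, the map $T+s\Pi$ takes values in $K$. Among laws on $K$, the measure $\nu_K$ minimizes relative entropy to $\gamma$. So (F4) and $(\nabla T)^{-1}\succeq\mathrm{Id}$ give
$$s\,\mathbb E\langle T,\Pi\rangle+\tfrac{s^2}2\mathbb E|\Pi|^2\ge\mathbb E\log\frac{\det(\nabla T+s\nabla\Pi)}{\det\nabla T}\ge(N-\Delta)\log(1+s).$$
Letting $s\to0$ yields $\mathbb E\langle T,\Pi\rangle\ge N-\Delta$, and hence $\mathbb E|T-\Pi|^2\le\Delta$. Therefore $|m|\le\mathbb E|T-\Pi|+\mathbb E|\Pi-g|\le2\sqrt\Delta$. $\square$

### A.3 Proof of Lemma 1

The proof combines the conic Steiner formula [MT14], random sampling in the manner of [CS89], and a reflection. The reflection plays the role of the symmetry between highest and lowest vertices in the upper bound theorem [Sei95].

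For $B\subseteq[p]$, write $g=\sum_{i\in B}a_i^Bv_i+r^B$, with $r^B$ orthogonal to every $v_i$, $i\in B$. Given $A$, let $y_i=-1$ on $A$ and $y_i=1$ elsewhere. By the optimality conditions, and up to a null set, the projection of $g$ onto $K_A$ has active set $B$ exactly on the event
$$\Omega(A,B)=\{y_ia_i^B<0\text{ for }i\in B,\quad y_i\langle r^B,v_i\rangle>0\text{ for }i\notin B\}.$$
Let $\pi(A,B)$ be its probability, so that $\sum_B\pi(A,B)=1$.

On this event, $\operatorname{dist}(g,K_A)=|g-r^B|$. The event depends only on $r^B$ and on the direction of $g-r^B$. It is therefore independent of $|g-r^B|^2\sim\chi^2_{|B|}$, and
$$\mathbb E\,e^{-\operatorname{dist}(g,K_A)^2/2\theta^2}=\sum_B\pi(A,B)(1+\theta^{-2})^{-|B|/2}\le\sum_B\pi(A,B)\,\theta^{|B|}.$$
Take $\theta=e^{-10}$. If $|m(K_A)|^2\le3k/2$, comparison with (1) gives
$$\sum_{|B|\le1.8k}\pi(A,B)\ge e^{-16.5k}-e^{-18k}\ge e^{-17k}.\tag{3}$$

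Now fix $F\subseteq[p]$, and let $R$ be an independent uniformly random subset of $[p]\setminus F$. Say that a pair $(A,B)$ with $A\cap B=F$ *qualifies* if $\Omega(A,B)$ holds, $B\setminus A\subseteq R$, and $(A\setminus B)\cap R=\emptyset$. In that case $B$ is the active set of the projection of $g$ onto
$$\{w:\langle w,v_i\rangle\le0\text{ for }i\in F,\ \ \langle w,v_i\rangle\ge0\text{ for }i\in R\}.$$
So $(g,R)$ determines $B$. In turn $(g,B)$ determines $A$, through the signs in $\Omega(A,B)$. Thus at most one pair qualifies, and taking expectations gives
$$\sum_{(A,B):\,A\cap B=F}2^{-|A\triangle B|}\pi(A,B)\le1.\tag{4}$$

Negating $g-r^B$ while keeping $r^B$ preserves $\gamma$, so $\pi(A,B)=\pi(A\triangle B,B)$. Substituting $A\triangle B$ for $A$ in (4) gives
$$\sum_{(A,B):\,B\setminus A=F}2^{-|A|}\pi(A,B)\le1.\tag{5}$$

If $|A|=k$ and $|B|\le1.8k$, then $|A\triangle B|\le2.8k$, and one of $A\cap B$ and $B\setminus A$ has size at most $0.9k$. Summing (4) and (5) over all $F$ of size at most $0.9k$, we obtain
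$$\sum_{|A|=k}\ \sum_{|B|\le1.8k}\pi(A,B)\le2\cdot2^{2.8k}\Big(\frac{ep}{0.9k}\Big)^{0.9k}\le e^{4k}(p/k)^{0.9k}.$$
Together with (3), this proves the lemma. $\square$

### A.4 Proof of Theorem 3

We first find many deleted facets of which no near-copy survives. We then add noise to $w\sim\nu_K$ in the directions of these facets, but only when $w$ is close to them. This gains entropy while barely violating the surviving constraints.

Let $w\sim\nu=\nu_K$ have mean $m$ and covariance $\Sigma$. Rescale the $z_j$ so that each $U_j=\langle w,z_j\rangle\ge0$ has variance $1$. By (F1) and (F2), $U_j$ has density at most $1$, and $\lambda_j\le Ce^{-\mu_j/C}$. Hence
$$\mu_j\ge\tfrac12,\qquad\lambda_j\le1,\qquad b_j\le C\sqrt{\lambda_j}.\tag{6}$$

Let $\alpha=\beta^2/C_0$ for a large universal constant $C_0$. Using the unit vectors $u_j=\Sigma^{1/2}z_j$, define
$$\Gamma=\Big(\mathrm{Id}+\alpha\sum_ju_ju_j^\top\Big)^{-1},\qquad\rho_{ij}=u_i^\top\Gamma u_j,\qquad\tau_j=\rho_{jj}.$$
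For every $i$,
$$\sum_j\rho_{ij}^2=\alpha^{-1}u_i^\top(\Gamma-\Gamma^2)u_i\le1/\alpha.\tag{7}$$
Call $j$ *strong* if $\lambda_j\ge\alpha$ and $\tau_j\ge\alpha$, and *weak* otherwise.

**Step 1: weak constraints carry little force.** We use a Gaussian side channel, as in [EM22]. Observe $Y_j=\sqrt\alpha\,U_j+\zeta_j$ for $j\in J$, with independent standard Gaussian noise. Since Gaussians maximize entropy for a given variance, the mutual information satisfies $\mathsf I(w;Y)\le\alpha p/2$. The best affine predictor of $\Sigma^{-1/2}w$ from $Y$ has error covariance $\Gamma$. So there are predictors $\widehat U_j(Y)$ with $\mathbb E(U_j-\widehat U_j)^2=\tau_j$.

For any fixed $W'\subseteq J$, expanding the product and applying Lemma 2(a) to each term gives
$$\begin{aligned}
\mathbb E\exp\Big(-\sum_{j\in W'}\mathbf 1\{U_j<\tfrac14\}\Big)&=\mathbb E\prod_{j\in W'}\big(e^{-1}+(1-e^{-1})\mathbf 1\{U_j\ge\tfrac14\}\big)\\
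&\le\prod_{j\in W'}\big(e^{-1}+(1-e^{-1})e^{-\lambda_j/4}\big)\le\exp\Big(-\sum_{j\in W'}\frac{\lambda_j}8\Big).
\end{aligned}$$

Let $W=\{j:\tau_j<\alpha\}$. Apply (F5) to $\nu(\,\cdot\mid Y)$ and $\nu$, with $W'=\{j\in W:\widehat U_j\ge\frac12\}$, and average over $Y$:
$$\frac{\alpha p}2\ge\sum_{j\in W}\Big(\frac{\lambda_j}8\Pr(\widehat U_j\ge\tfrac12)-\Pr(\widehat U_j\ge\tfrac12,\ U_j<\tfrac14)\Big).$$
We have $\Pr(U_j\ge\frac34)\ge\frac14$. By Chebyshev's inequality, the first probability above is at least $\frac14-16\tau_j$ and the second is at most $16\tau_j$. Each summand is thus at least $\lambda_j/32-18\alpha$, and so $\sum_W\lambda_j\le592\alpha p$.

The sum of $\lambda_j$ over all weak $j$ is therefore at most $593\alpha p$. By (6) and Cauchy–Schwarz, their total force is at most $C\sqrt\alpha\,p$, which is at most $\beta p/4$ when $C_0$ is large.

**Step 2: many facets are deleted together with their near-copies.** Put $L=4/\alpha^3$ and $\kappa=\beta/(32L)$. Call $j$ a *twin of* $i$ if $\|U_i-aU_j\|_{L^2(\nu)}\le\kappa$ for some real $a$. Every index is a twin of itself.

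If $j$ is a twin of $i$, then $|\mu_i-a\mu_j|\le\kappa$ and $|u_i-au_j|\le\kappa$. The first inequality forces $a>0$, and the second then gives $|a-1|\le\kappa$. Consequently
$$|u_i-u_j|\le2\kappa,\qquad\mathbb E\Big|\frac{U_i}{\mu_i}-\frac{U_j}{\mu_j}\Big|\le\frac{\mathbb E|U_i-aU_j|+|a\mu_j-\mu_i|}{\mu_i}\le4\kappa.\tag{8}$$
If $i$ is strong and $|u_i-u_j|\le4\kappa$, then $\rho_{ij}\ge\alpha-4\kappa\ge\alpha/2$. By (7), at most $L$ indices $j$ have this property. So a strong index has at most $L$ twins, and it shares a twin with at most $L$ indices, itself included.

For $l\in A$, let $\mathcal C_l$ consist of $l$ and all strong indices having $l$ as a twin. There are at most $L$ of the latter. Let $V=\min_{i\in\mathcal C_l}U_i/\mu_i$. By (8), $\mathbb EV\ge1-4L\kappa=1-\beta/8$. By Lemma 2(a), $\Pr(V\ge x)\le\exp(-x\sum_{\mathcal C_l}b_i)$. Therefore
$$\sum_{i\in\mathcal C_l}b_i\le\frac1{\mathbb EV}\le1+\frac\beta4 .$$

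It follows that the strong indices with no twin in $A$ carry force at least
$$|A|+\beta p-\beta p/4-(1+\beta/4)|A|\ge\beta p/2 .$$
As each force is at most $1$, there are at least $\beta p/2$ such indices. Greedily select at least $\beta p/(2L)$ of them with pairwise disjoint sets of twins. These sets are deleted entirely with probability at least $2^{-L}$ each, independently.

Let $\sigma=2^{-L}\beta/(4L)$. By the Chernoff bound, with probability at least $1-e^{-\sigma p/4}$ there is a set $\mathcal G$ of at least $\sigma p$ strong indices, none of whose twins survive. Fix such an outcome. Below, $C_\beta$ and $1/c_\beta$ denote positive quantities bounded by $C\beta^{-C}$.

**Step 3: a perturbation that gains entropy.** Let $t\in(0,1)$, $s=t^3$ and $\chi(x)=1/(1+e^x)$. Given $w$, form $Q\subseteq\mathcal G$ by including each $i$ independently with probability $\chi(U_i/t)$. Let $\xi=(\xi_i)_{i\in\mathcal G}$ be standard Gaussian and independent of $(w,Q)$. Set
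$$w'=w+s\sum_{i\in Q}\xi_i\,\Sigma^{1/2}\Gamma u_i,\qquad U_j'=\langle w',z_j\rangle=U_j+s\sum_{i\in Q}\xi_i\rho_{ij}.$$
Given $(w,Q)$, the increment $U_j'-U_j$ is centered Gaussian with variance $s^2V_j$, where $V_j=\sum_{i\in Q}\rho_{ij}^2\le1/\alpha$. Since $\Sigma,\Gamma\preceq\mathrm{Id}$,
$$\mathbb E|w'|^2\le\mathbb E|w|^2+s^2p.\tag{9}$$

Write $\mathsf h$ for differential entropy and $\mathsf H$ for Shannon entropy. The densities involved are bounded and have finite second moments, so the entropies are finite. Since $\mathsf h(w'\mid Q,\xi)=\mathsf h(w\mid Q)$, the chain rule gives
$$\mathsf h(w')-\mathsf h(w)=\mathsf I(\xi;w'\mid Q)-\big[\mathsf H(Q\mid w')-\mathsf H(Q\mid w)\big].\tag{10}$$

To bound the bracket, let $\mathsf p(\,\cdot\mid w)$ be the law used to draw $Q$, defined for all $w$ by the same formula. Then $\mathsf H(Q\mid w')\le-\mathbb E\log\mathsf p(Q\mid w')$. The function $-\log\mathsf p(Q\mid w)$ is a sum of functions of the individual $U_i$, each with second derivative at most $1/(4t^2)$. The increments are conditionally centered, so Taylor's formula gives
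$$\mathsf H(Q\mid w')-\mathsf H(Q\mid w)\le\frac{s^2p}{8\alpha t^2}\le C_\beta\,tsp.\tag{11}$$

For the information term, (F5) gives $\mathsf I(\xi;w'\mid Q)\ge\sum_i\mathbb E(\xi_ia_i-a_i^2/2)$ for any square-integrable functions $a_i$ of $(w',Q)$. Choose $a_i=-\theta\,\mathbf 1\{i\in Q\}(U_i')_-/s$ with $\theta>0$. Gaussian integration by parts yields
$$\mathbb E\,\xi_ia_i=\theta\tau_i\Pr(i\in Q,\ U_i'<0).$$
If $U_i\le\alpha s$, then $i\in Q$ with probability at least $\chi(1)$. In that case $V_i\ge\alpha^2$, so $U_i'<0$ with conditional probability at least $\Phi(-1)$. Moreover, $\Pr(U_i\le\alpha s)\ge1-e^{-\alpha^2s}$ by Lemma 2(a). Hence $\mathbb E\,\xi_ia_i\ge c_\beta\theta s$.

Since $U_i\ge0$ has density at most $1$, we also have $\mathbb E(U_i')_-^2\le C(s/\sqrt\alpha)^3$, so $\mathbb Ea_i^2\le C_\beta\theta^2s$. Optimizing over $\theta$ and summing over $\mathcal G$ gives $\mathsf I(\xi;w'\mid Q)\ge c_\beta\sigma sp$.

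Combine this with (9)–(11) and $\mathrm{KL}(\nu\|\gamma)=-\log\gamma(K)$ to get
$$\mathrm{KL}(\operatorname{law}w'\,\|\,\gamma)\le-\log\gamma(K)-(c_\beta\sigma-C_\beta t)\,sp.\tag{12}$$

**Step 4: surviving constraints are barely violated.** Let $j$ survive and let $i\in\mathcal G$. Write $U_i=rU_j+a_0+a_1X$, where $|r|\le1$, $a_1>0$, and $(U_j-\mu_j,X)$ is centered and log-concave with identity covariance. Since $j$ is not a twin of $i$, we have $a_0^2+a_1^2>\kappa^2$.

By (F2), the density of $(U_i,U_j)$ at $(u,v)$ is at most
$$\frac C{a_1}\exp\Big(-\frac{|u-rv-a_0|}{Ca_1}\Big).$$
On $[0,\kappa/8]^2$ this is at most $C/\kappa$. Indeed, either $a_1\ge\kappa/2$, or else $|a_0|\ge\kappa/2$ and $|u-rv-a_0|\ge\kappa/4$.

It follows that
$$\mathbb E\big[\chi(U_i/t)\mathbf 1\{U_j\le x\}\big]\le C_\beta\,tx\qquad\text{for all }x>0.$$
For $x\le\kappa/8$, the left side is at most $Ctx/\kappa+xe^{-\kappa/(8t)}$. For $x>\kappa/8$, it is at most $\mathbb Ee^{-U_i/t}\le t$.

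Multiplying by $\rho_{ij}^2$ and summing with (7), we obtain $\mathbb E[V_j\mathbf 1\{U_j\le x\}]\le C_\beta tx$. Cauchy–Schwarz and $\Pr(U_j\le x)\le x$ then give
$$\mathbb E\big[\sqrt{V_j}\,\mathbf 1\{U_j\le x\}\big]\le C_\beta\sqrt t\,x .$$
Finally, $U_j'$ has the law of $U_j+s\sqrt{V_j}\,\zeta$ for an independent standard Gaussian $\zeta$. Hence
$$\mathbb E(U_j')_-\le\mathbb E\big[s|\zeta|\sqrt{V_j}\,\mathbf 1\{U_j\le s|\zeta|/\sqrt\alpha\}\big]\le C_\beta\sqrt t\,s^2.\tag{13}$$

**Step 5: from entropy to volume.** Sums and products now run over surviving constraints. Let $\widetilde Z$ and $\widetilde\lambda_j$ be the quantities of Section A.2 for $\widetilde K$, with the same vectors $z_j$. By Lemma 2,
$$\sum_j\widetilde\lambda_j\mu_j=\langle m(\widetilde K),m\rangle\le p,$$
so $\sum_j\widetilde\lambda_j\le2p$ by (6).

Let $a=1/(t^{1/4}s)\ge1$, and let $h_j$ be independent exponential variables with rates $a+\widetilde\lambda_j$. Lemma 2(a) gives
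$$\int e^{-\sum_j(a+\widetilde\lambda_j)\langle v,z_j\rangle_-}\,d\gamma(v)=\mathbb E\widetilde Z(-h)\le\gamma(\widetilde K)\prod_j\Big(1+\frac{\widetilde\lambda_j}a\Big)\le\gamma(\widetilde K)\,e^{2p/a}.$$
Bound the integral from below by (F5), using the law of $w'$. By (12) and (13),
$$\log\frac{\gamma(\widetilde K)}{\gamma(K)}\ge(c_\beta\sigma-C_\beta t)sp-3ap\,C_\beta\sqrt t\,s^2-\frac{2p}a\ge\big(c_\beta\sigma-C_\beta t^{1/4}\big)\,t^3p .$$
Choose $t\in(0,1)$ so that the last bracket equals $c_\beta\sigma/2$. Since $L\le C\beta^{-6}$, both $c_\beta\sigma t^3/2$ and $\sigma/4$ are at least $\exp(-C\beta^{-6})$. $\square$

### A.5 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $M$ be the least integer with $M^{0.1}\ge e^{22}(2/\eta)^{0.9}$. Put $p=Mn$ and $\beta=\eta/(4M)$, so that $\beta\ge\eta^{10}/C$. Let $c_1$ be the smaller of $2\beta$ and the constant of Theorem 3. Choose $\delta\in(0,1)$ with $\delta\log(e/\delta)=c_1/2$. Then $\delta\ge\exp(-C\eta^{-60})$, and at most $e^{c_1p/2}$ subsets of $[p]$ have size at most $\delta p$.

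Draw $p$ i.i.d. labeled examples, and select each for training independently with probability $1/M$. Exactly $n$ are selected with probability at least $1/(p+1)$, since $n$ is the mode. Given this, the selected examples have the law of $S_n$, and the others are independent fresh examples.

Let $A$ be the set of selected indices with $y_i\ne f^*(x_i)$, and let $S$ be the set of other selected indices. Put $v_i=f^*(x_i)\phi(x_i)$ and
$$K(A,S)=\{w:\langle w,v_i\rangle\le0\text{ for }i\in A,\ \ \langle w,v_i\rangle\ge0\text{ for }i\in S\}.$$
This cone is the version space. Let $\mathcal B$ be the event that $|A|\ge\eta n/2$ and that some $J\supseteq A\cup S$ with $|J|\ge(1-\delta)p$ satisfies
$$\gamma(K(A,J\setminus A))>e^{-c_1p}\,\gamma(K(A,S)).\tag{14}$$

*The event $\mathcal B$ is unlikely.* Condition on $x_1,\dots,x_p$ and fix $J$. In this part, replace $A$ and $S$ by their intersections with $J$; this changes nothing when $J\supseteq A\cup S$.

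We may assume that the $v_i$ are linearly independent. Indeed, Gaussian orthant probabilities are continuous functions of nonzero constraint vectors. So replacing $v_i$ by $(v_i,\epsilon e_i)$, for small $\epsilon$, preserves the strict inequality (14) for each of the finitely many outcomes $(A,S)$ that satisfy it.

Any given set of size $k$ equals $A$ with probability at most $M^{-k}$. By Lemma 1, the probability that $|A|\ge\eta n/2$ and $|m(K(A,J\setminus A))|^2\le3|A|/2$ is at most
$$\sum_{k\ge\eta n/2}\big(e^{21}(2M/\eta)^{0.9}M^{-1}\big)^k\le2e^{-\eta n/2}\le2e^{-c_1p}.$$

For every other $A$ with $|A|\ge\eta n/2$, we have $|m(K(A,J\setminus A))|^2\ge|A|+\beta p$. Given $A$, the indices of $J\setminus A$ belong to $S$ independently, each with probability at most $1/M\le\frac12$. By Theorem 3, (14) has conditional probability at most $e^{-c_1p}$. A union bound over $J$ now gives
$$\Pr(\mathcal B)\le3e^{-c_1p/2}.\tag{15}$$

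*Interpolators close to $f^*$ make $\mathcal B$ likely.* Condition on the selected indices and their examples. Suppose there are $n$ of them, that $|A|\ge\eta n/2$, and that
$$r:=\nu_n(\mathcal D)>4e^{-c_1p/2},\qquad\text{where }\mathcal D=\{w:\Pr_x(f_w(x)\ne f^*(x))\le\delta/2\}.$$
Let $E(w)$ be the set of unselected indices with $\langle w,v_i\rangle<0$. For $w\in\mathcal D$, Markov's inequality gives $|E(w)|\le\delta p$ with probability at least $\frac12$.

The random variable $\nu_n\{w\in\mathcal D:|E(w)|\le\delta p\}$ thus lies in $[0,r]$ and has mean at least $r/2$. So it is at least $r/4$ with probability at least $\frac14$. When this happens, some $E$ with $|E|\le\delta p$ satisfies
$$\nu_n\{E(w)=E\}\ge\tfrac r4\,e^{-c_1p/2}>e^{-c_1p},$$
and then (14) holds for $J=[p]\setminus E$.

Combining this with (15) and the Chernoff bound for $|A|$, we find that
$$\Pr_{S_n}\big(\nu_n(\mathcal D)>4e^{-c_1p/2}\big)\le12(p+1)e^{-c_1p/2}+e^{-\eta n/8}.$$
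For $n\ge n_0(\eta)$, the theorem follows with $c=\delta/2$. $\square$

*Proof of Corollary 1.* Let $f^*$ be the Bayes rule, and let $c_0$ be the constant of Theorem 1 for $\eta=\mathcal E^*$. Put $\omega(x)=|2\Pr(y=1\mid x)-1|$, and choose $h\in(0,1]$ with $\Pr(\omega<h)\le c_0/2$. If $\Pr(f_w\ne f^*)>c_0$, then
$$\mathcal E(w)-\mathcal E^*\ge\mathbb E\big[\omega(x)\mathbf 1\{f_w(x)\ne f^*(x)\}\big]>hc_0/2 .$$
So $c=hc_0/2$ works. For noise of constant rate, take $h=1-2\eta$. The entropy bound follows from the inequality $\mathrm{KL}(P\|\nu_n)\ge P(\mathcal D)\log(1/\nu_n(\mathcal D))-\log2$, valid for every set $\mathcal D$. $\square$

*Proof of Theorem 2.* (a) Repeat the proof of Theorem 1 with $M=2$, $v_i=y_i\phi(x_i)$, $A=\emptyset$, and $\mathcal D=\{\mathcal E\le\delta/2\}$. Let $S$ be the whole selected set, and let $c_1$ be the constant of Theorem 3 at $\beta/4$. Replace the condition $|A|\ge\eta n/2$ by $\Delta(S_n)>\beta n$.

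Only (15) needs a new argument. Condition on all $p$ labeled examples. If $J\supseteq S$, then $K(\emptyset,J)\subseteq K(\emptyset,S)$, so only sets $J$ with $\Delta(K(\emptyset,J))>\beta n$ enter the union bound. This strict inequality survives the perturbation to linear independence, by lower semicontinuity of the distance in the constraint vectors and Fatou's lemma. Lemma 3 then gives $|m(K(\emptyset,J))|^2>\beta p/4$. By Theorem 3, (14) has probability at most $e^{-c_1p}$ for each such $J$, and (15) follows.

(b) Lemmas 2 and 3 give
$$\sum_{i\le n}q_i\le2|m(\mathsf{VS}(S_n))|^2\le8\Delta(S_n).$$
The first inequality extends to linearly dependent constraints by continuity, because the version space has positive measure. By exchangeability,
$$\mathbb E\int\mathcal E\,d\nu_{n-1}=\mathbb Eq_n\le8\,\mathbb E\Delta(S_n)/n .$$
The total variation distance between $\nu_n$ and $\nu_{n-1}$ is $q_n$, so $\mathbb E\int\mathcal E\,d\nu_n\le2\,\mathbb Eq_n$.

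The final assertion follows from (a), (b), Markov's inequality and the bound $\Delta(S_n)\le n$. $\square$

### A.6 Proof of Proposition 1

Let $\ell=1/(10\sqrt\eta)$. With probability $1-3\eta$, let $x$ be uniform on $\lceil n/\ell\rceil$ *common* points, with $y=1$. Otherwise let $x$ be uniform on $n^3$ *rare* points, with $y=-1$ with probability $\frac13$. The Bayes rule is $f^*\equiv1$, and its risk is $\eta$. Put $\phi(x)=e_0+e_x$ on common points and $\phi(x)=\sqrt\ell\,e_0+e_x$ on rare points.

With probability $1-o(1)$, the following hold:

- The rare training inputs are distinct, so the version space has positive measure.
- The number $k$ of negative labels is at most $2\eta n$.
- The number $d$ of distinct common points seen is at least $n/(2\ell)$.
- The unseen common points have total mass at most $e^{-\ell/2}$.

If $k'$ rare training points have positive labels, the density of $w_0$ under $\nu_n$ is proportional to
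$$e^{-u^2/2}\,\Phi(u)^d\,\Phi(\sqrt\ell\,u)^{k'}\,\Phi(-\sqrt\ell\,u)^k .$$
The ratio $\Phi'(x)/\Phi(-x)$ is increasing, and is at most $x+1$ for $x\ge0$. For $u\le1$, the logarithmic derivative of the density is therefore at least
$$-1+0.28\,d-k\sqrt\ell(\sqrt\ell+1)\ge-1+0.14\,n/\ell-4\eta\ell n=-1+0.1\,n/\ell .$$
Hence $\nu_n(w_0\ge\frac12)\to1$.

Common points that were seen are classified correctly. The weights of unseen points remain standard Gaussian and independent of $w_0$, and the rare points that were seen have mass $o(1)$. The mean disagreement with $f^*$ is thus at most
$$e^{-\ell/2}+\Phi(-\sqrt\ell/2)+o(1)\le3e^{-\ell/8}.\qquad\square$$
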